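# Partial Matrix Completion from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelner, Li, Liu, Sidford and Tian showed that 99% of the rows and columns of any rank-$r$ matrix $\mathbf M\in\mathbb R^{m\times n}$ (where $m\ge n$) can be completed from $m^{1+o(1)}r$ random entries. We study what survives of this guarantee with $Cmr$ entries, for $C$ between a constant and $\Theta(\log r)$. For large $C$ almost all entries are recoverable. Even so, we show that the largest recoverable submatrix can have relative side length only $\exp(-\Omega(\log^2 r/C))$. At polynomial rank and constant $C$ it can be as small as $O(\log n)\times O(\log n)$, which is tight.

We then show that this quasi-polynomial behavior is the truth for tall matrices. Every rank-$r$ completion of the observations is correct on a submatrix of quasi-polynomial relative size. Once $C\gtrsim\log\log r$, that size is $\exp(-O(\log^2 r/C))$, matching the lower bound. The proof rests on a dimension-free concentration inequality for spans of random vectors. Finally, we show that partial completion of order-3 tensors needs $\Omega(nr^2)$ entries, a factor $r$ above the number of parameters.

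## 1 Introduction

Matrix completion asks for a rank-$r$ matrix $\mathbf M\in\mathbb R^{m\times n}$, $m\ge n$, given a random subset of its entries. Such a matrix has $\Theta(mr)$ parameters. Full recovery from a comparable number of entries needs an extra assumption such as incoherence. Kelner, Li, Liu, Sidford and Tian [KLLST23] found that *partial* recovery does not. From $m^{1+o(1)}r$ observations, their algorithm recovers $\mathbf M$ to high precision on a submatrix containing 99% of the rows and columns. This paper concerns how far their guarantee can be pushed toward the parameter count.

**Entries versus submatrices.** A counting argument shows that $O(mr)$ observations suffice to recover 99% of the *entries* (Remark 1). The content of [KLLST23] is that the errors can be confined to a few rows and columns. Low rank and few errors do not imply this. A rank-$r$ matrix with 1% nonzero entries may have no all-zero submatrix of relative side length above $2^{-\Omega(\sqrt r)}$ [Lov16].

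**The coupon collector.** The standard hard instance [CT10] has $r$ groups of identical columns. A row needs about $r\log r$ observations to see every group. This rules out a 99% submatrix at $O(mr)$ observations, but any one group, a $1/r$ fraction of the columns, remains easy to complete.

These observations leave an exponential gap, between $2^{-\sqrt r}$ and $1/r$, and suggest three questions.

1. How small can the largest recoverable submatrix be, given $O(mr)$ observations?
2. How does it grow as the number of observations rises to $mr\log r$?
3. Does partial completion near the parameter count extend to tensors?

### 1.1 Our results

Each entry is revealed independently with probability $p=Cr/n$, so $Cmr$ entries are revealed in expectation. Observations are noiseless, and estimators have unlimited running time.

**A lower bound.** Our first result shows that the coupon collector instance is far from the worst case.

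**Theorem 1** (informal, see Corollary 1). *Let $1\le C\le\frac1{64}\log r$ and let $n$ be large. No estimator can recover every rank-$r$ matrix on a submatrix containing a $\delta$ fraction of the rows and columns, where*
$$\delta=\exp\left(-\Omega\left(\frac{\log^2 r}{C}\right)\right).$$
*If $C=O(1)$ and $r=m^{\Omega(1)}$, no estimator can guarantee a correct square submatrix of side $\omega(\log n)$.*

Thus, if the overhead in [KLLST23] is reduced to a constant, "99%" cannot be replaced by any inverse polynomial in $r$. The second statement is optimal for large constant $C$, for every shape of matrix.

**A matching upper bound.** Our main technical result shows that, for tall matrices, no example is much worse.

**Theorem 2** (informal, see Theorem 4). *Let $C\le\log r$ exceed a universal constant, and let*
$$\delta=\exp\left(-O\left(\frac{\log^2 r}{C}\left(1+e^{-\Omega(C)}\log^2 r\right)\right)\right).$$
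*If $m/n\gtrsim\delta^{-1}r^2\log n$, then with high probability every rank-$r$ matrix fitting the observations agrees with $\mathbf M$ on a $\delta m\times\delta n$ submatrix. If $C\gtrsim\log\log r$, then $m/n\gtrsim r^2\log n$ suffices and the submatrix contains 99% of the rows.*

| Regime | Impossible | Possible |
|---|---|---|
| $C$ a large constant, $r=m^{\Omega(1)}$ | side $\omega(\log n)$ | side $\Omega(\log n)$ |
| $C$ a large constant | fraction $e^{-c\log^2r}$ | fraction $e^{-O(\log^4 r)}$ † |
| $\log\log r\lesssim C\lesssim\log r$ | fraction $e^{-c\log^2r/C}$ | fraction $e^{-O(\log^2 r/C)}$ † |
| $C=m^{o(1)}$ as in [KLLST23] | | fraction $0.99$ |

*Table 1: Recoverable submatrices from $Cmr$ observations. Here $c>0$ is a constant, and † marks results for tall matrices.*

Two gaps remain. We do not know whether Theorem 2 holds for square matrices. For constant $C$, we locate the power of $\log r$ only between 2 and 4. Theorem 2 is also information-theoretic: we make no claim about the time needed to find a completion.

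**Tensors.** For tensors the obstruction persists under polynomial oversampling, which answers Question 3 negatively.

**Theorem 3** (informal, see Proposition 2). *Given $nd\ge nr$ random entries of an $n\times n\times n$ tensor of rank $r$, no estimator can guarantee a correct subcube of side larger than $O(ne^{-\Omega(r/\sqrt d)}+r)$. In particular, for $n\gg r$, completing 99% of the indices in each mode requires $\Omega(nr^2)$ observations.*

### 1.2 Related work

For full completion of incoherent matrices, the coupon collector lower bound is due to Candès and Tao [CT10]. Order-optimal upper bounds were obtained recently [Har26, YCT+26]. Hariri [Har27] showed that $\Theta(nr\log r)$ entries are necessary and sufficient when the sampling pattern may depend on the leverage scores. These works concern recovery of the whole matrix. Bounds on the fraction of wrong entries by pattern counting go back to [SAJ04]. We know of no earlier work on the size of the recoverable submatrix below $mr\log r$ observations.

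Lovett [Lov16] conjectured that a rank-$r$ matrix with an $\epsilon$ fraction of nonzero entries has an all-zero submatrix of relative side $2^{-O(\sqrt{\epsilon r})}$. Set-intersection matrices show that this would be best possible; see also [HMST24]. Theorem 2 gives an exponentially better bound for tall matrices that vanish on a *random* pattern. Our tensor instance adapts the set-intersection example.

Several of our tools are borrowed. Lemma 2 is proved by Talagrand's induction method [Tal95], and a related concentration inequality comparing two sampling rates appears in [AGP+25]. Lemma 3 is the sampling argument of Karger, Klein and Tarjan [KKT95]. Lemma 1 uses the standard densest-restriction argument for matroids. Karger [Kar98] showed that such dense matroids are entirely spanned by $O(r\log r)$ samples.

### 1.3 Overview of approach

**The lower bound.** We add $k$ coupon collector instances, each of rank $r/k$, built on independent partitions of the columns. A row misses a given group with probability $e^{-\Theta(Ck)}$. Up to $k\approx\log r/C$, every row still misses many groups. A recoverable set of columns must then meet few groups in *each* partition, so it has density $r^{-\Omega(k)}$.

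**The upper bound.** For tall matrices, a union bound reduces the problem to one about fixed vectors $v_1,\dots,v_n\in\mathbb R^r$. We need a large fixed set of them that is likely to lie in the span of $Cr$ random ones.

In the hard instance, every failure to span is witnessed by a *light* linear functional, one that is nonzero on only about $(n/r)\cdot\log r/C$ of the vectors. Light functionals are easy to handle. A typical vector is sparse in a basis of them, so the vectors fall into quasi-polynomially many cells according to their supports.

In general there may be no light functionals at all. Our concentration inequality (Lemma 4) shows that they appear once we restrict to the vectors spanned by an independent, smaller sample. Any failure of probability at least $r^{-2}$ then has a light witness with probability $0.99$. These witnesses depend on the sample. We therefore construct one subspace that nearly contains them all, and partition the vectors into cells of low rank with respect to it (Lemma 5). An exchangeability argument then shows that half of some cell is spanned as soon as a few of its members are.

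## 2 Preliminaries

**General notation.** Logarithms are natural, and "rank-$r$" means rank at most $r$. We write $X_p$ for a random subset of $[n]$ containing each element independently with probability $p$. The union of independent copies of $X_p$ and $X_{p'}$ can be coupled to lie inside $X_{p+p'}$. A family of sets is *down-closed* if it is closed under taking subsets.

**Observation model.** The set $\Omega\subseteq[m]\times[n]$ contains each position independently with probability $p$. An *estimator* is any randomized map from $\Omega$ and the entries of $\mathbf M$ on $\Omega$ to a matrix $\widehat{\mathbf M}$. It is *correct* on $S\times T$ if $\widehat{\mathbf M}_{S,T}=\mathbf M_{S,T}$. It need not output $S$ or $T$.

**Standard facts.** We use Chernoff bounds, and Harris's inequality that increasing events are positively correlated. We also use the following two facts. The first is a union bound.

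**Fact 1.** *Suppose that among $N$ events, any $t$ hold simultaneously with probability at most $\beta^t$. Then the probability that at least $t$ of them hold is at most $(eN\beta/t)^t$.*

**Fact 2** ([RBG01]). *A list of $N$ real polynomials of degree at most $d$ in $k$ variables has at most $\binom{Nd+k}{k}\le(Nd+1)^k$ zero patterns. Here a zero pattern records which of the polynomials vanish at a given point.*

## 3 Lower bounds

### 3.1 Matrices

Both parts of Theorem 1 come from one construction.

**Proposition 1.** *Let $m\ge n\ge r$ and $p=Cr/n\le\frac12$. Let $k,q,t_1,t_2$ be positive integers with $q\le\frac r{2k}$. For every estimator there is a rank-$r$ matrix on which the probability of being correct on some $t_1\times t_2$ submatrix is at most*
$$r^q\left(\frac{em}{t_1}\exp\left(-qe^{-8Ck}\right)\right)^{t_1}+r^{qk}\left(\frac{en}{t_2}\left(\frac{4qk}{r}\right)^k\right)^{t_2}.\tag{3.1}$$

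*Proof.* Let $B=\lfloor r/k\rfloor\ge\frac r{2k}$. Let $a_1,\dots,a_k:[n]\to[B]$ be independent uniformly random partitions into groups of size $\lfloor n/B\rfloor$ or $\lceil n/B\rceil$. Each group has at most $4kn/r$ columns. With independent standard Gaussians $g_{i,s,c}$, set
$$\mathbf M_{ij}=\sum_{s\in[k]}g_{i,s,a_s(j)}.$$
This matrix has rank at most $kB\le r$. By averaging, it suffices to prove (3.1) for this random $\mathbf M$.

Say that row $i$ *misses* the group $(s,c)$ if no entry $(i,j)$ with $a_s(j)=c$ is observed. This has probability at least $(1-p)^{4kn/r}\ge e^{-8Ck}$. Given the partitions and $s$, these events are independent over $i$ and $c$. If row $i$ misses $(s,c)$, the observations do not depend on $g_{i,s,c}$. Almost surely, the estimator is then wrong on every entry of row $i$ in that group.

Suppose the estimator is correct on $S\times T$, where $|S|=t_1$ and $|T|=t_2$. There are two cases.

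- *$T$ meets at least $q$ groups of some partition.* Then $t_1$ rows miss none of $q$ such groups. There are at most $kB^q\le r^q$ choices of the groups. A given row misses none of them with probability at most $\exp(-qe^{-8Ck})$. Fact 1 gives the first term of (3.1).
- *$T$ meets fewer than $q$ groups of each partition.* Then there are $q$-element sets $Q_1,\dots,Q_k$ with $a_s(T)\subseteq Q_s$ for all $s$. There are at most $r^{qk}$ choices of these sets. A given set of $t_2$ columns satisfies the containments with probability at most $(4qk/r)^{kt_2}$. Fact 1 gives the second term. ∎

The proof is unchanged if the estimator is told the partitions. Knowing an $r$-dimensional space containing the rows therefore does not help.

**Corollary 1.** *Let $m\ge n\ge r$, $C\ge1$ and $p=Cr/n\le\frac12$, and let $r$ be sufficiently large. In each of the following cases, every estimator has a rank-$r$ input on which, with probability at least $0.99$, it is correct on no $t_1\times t_2$ submatrix.*

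1. *$C\le\frac1{64}\log r$, $t_1=\lceil\max(\delta m,\sqrt r)\rceil$ and $t_2=\lceil\max(\delta n,\sqrt r)\rceil$, where $\delta=\exp(-\frac{\log^2r}{256C})$.*
2. *$C$ and $A\in\mathbb N$ are fixed, $m\le r^A$, and $t_1=t_2=\lceil K\log r\rceil$, where $K$ depends only on $A$ and $C$.*

*Proof.* For the first item take $k=\lfloor\frac{\log r}{64C}\rfloor$ and $q=\lceil r^{1/4}\rceil$. Then $e^{-8Ck}\ge r^{-1/8}$, $4qk/r\le r^{-2/3}$ and $\delta\ge r^{-k/2}$. The two bases in (3.1) are at most $e\delta^{-1}\exp(-r^{1/8})$ and $er^{-k/6}$, and both are at most $\frac12$. So (3.1) is at most $2r^{qk}2^{-\sqrt r}\le0.01$.

For the second item take $k=2A+4$ and $q=\lceil(A+2)e^{8Ck}\log r\rceil$. Since $4qk/r\le r^{-1/2}$, both bases are at most $er^{-2}\le 1/r$. For $t_1=t_2\ge qk+1$, the bound (3.1) is at most $2/r$. ∎

**Remark 1.** The second item is tight. If the supports of rank-$2r$ matrices shatter $N$ positions, Fact 2 gives $2^N\le\binom{2N+4mr}{4mr}$, so $N=O(mr)$. By the $\epsilon$-net theorem [HW87], when $C$ is a large constant, $\Omega$ meets every such support of density at least $0.01$ with high probability. Every rank-$r$ matrix fitting the observations is then correct on 99% of the entries. By the Kővári–Sós–Turán theorem, these entries contain a square submatrix of side $\Omega(\log n)$.

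### 3.2 Tensors

**Proposition 2.** *Let $r$ be sufficiently large and $r\le d\le n^2$. Observe each entry of an $n\times n\times n$ tensor independently with probability $d/n^2$. Let*
$$t=\left\lceil100\,n\exp\left(-\frac r{30\sqrt d}\right)+2r\right\rceil.$$
*For every estimator there is a sum of $r$ rank-one tensors on which, with probability at least $0.9$, it is correct on no $t\times t\times t$ subtensor.*

*Proof.* Let $A_1,\dots,A_n,B_1,\dots,B_n\subseteq[r]$ contain each element independently with probability $\theta=\frac1{10\sqrt d}$. Let entry $(i,j,l)$ equal $\sum_{s\in A_j\cap B_l}g_{i,s}$, for independent standard Gaussians $g_{i,s}$. Slice $i$ *sees* $s$ if $g_{i,s}$ occurs in an observed entry.

A slice has more than $2d$ observations with probability at most $e^{-d/3}$. Given at most $2d$ observed positions, it sees each $s$ independently with probability at most $2d\theta^2=0.02$. By Fact 1, a slice therefore sees at least $r/3$ indices with probability at most $2e^{-r/3}$. By Markov's inequality, fewer than $t$ slices do so with probability at least $0.98$.

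For a fixed $Q\subseteq[r]$ with $|Q|\le2r/3$, we have $\Pr[A_j\subseteq Q]\le e^{-\theta r/3}$. By Fact 1 and a union bound over $Q$, any $t$ of the $A_j$ cover more than $2r/3$ indices, except with probability $2^r(e/100)^t\le2^{-r}$. The same holds for the $B_l$.

On these events, consider any $t\times t\times t$ subtensor. More than $r/3$ indices are covered both by its sets $A_j$ and by its sets $B_l$, and one of its slices sees fewer than $r/3$ indices. So one of its entries involves an unseen Gaussian and is almost surely estimated wrongly. Averaging over the tensor finishes the proof. ∎

## 4 Spans of random vectors

Throughout this section we fix $v_1,\dots,v_n\in\mathbb R^r$. For $X\subseteq[n]$, let $\operatorname{rk}(X)$ be the dimension of $\operatorname{span}\{v_j:j\in X\}$. Let $\operatorname{cl}(X)$ be the set of all $j$ with $v_j$ in this span. The main result of the section is the following.

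**Proposition 3.** *There are universal constants $C_0,K$ with the following property. Let $C_0\le C\le\log r$ and $p=Cr/n\le1$, and set*
$$\delta=\exp\left(-K\,\frac{\log^2r}{C}\left(1+e^{-C/40}\log^2r\right)\right).$$
*There is a set $T\subseteq[n]$ with $|T|\ge\delta n$ and $\Pr[T\subseteq\operatorname{cl}(X_p)]\ge\delta$. If $C\ge120\log\log r$, this probability is at least $0.999$.*

We first find many vectors that are individually likely to be spanned.

**Lemma 1.** *If $pn\ge8r$, then at least $n/4$ indices $j$ satisfy $\Pr[j\notin\operatorname{cl}(X_p)]\le e^{-pn/(4r)}$.*

*Proof.* Let $E\subseteq[n]$ maximize $|E|-\frac n{2r}\operatorname{rk}(E)$. Comparison with $[n]$ gives $|E|\ge n/2$. Give the elements of $E$ independent exponential arrival times of rate 1, and let $Y_\tau$ be the set that has arrived by time $\tau$. Define
$$\phi(\tau)=\mathbb E[\operatorname{rk}(E)-\operatorname{rk}(Y_\tau)],\qquad\psi(\tau)=\mathbb E|E\setminus\operatorname{cl}(Y_\tau)|.$$
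Then $\phi'=-\psi$. Comparing $E$ with $E\cap\operatorname{cl}(Y_\tau)$ gives $\psi\ge\frac n{2r}\phi$, so $\phi(p/2)\le re^{-pn/(4r)}$. Since $\psi$ is nonincreasing,
$$\psi(p)\le\frac2p\,\phi(p/2)\le\frac n4e^{-pn/(4r)}.$$
We may couple $Y_p\subseteq X_p$. By Markov's inequality, at most $n/4$ elements of $E$ violate the claimed bound. ∎

### 4.1 Rare spans nearly contain typical spans

For a nonempty down-closed family $\mathcal A$ of subsets of $[n]$, let $d(X,\mathcal A)$ be the least number of elements whose deletion puts $X$ in $\mathcal A$.

**Lemma 2.** *For $p<\frac12$, we have $\mathbb E\big[2^{d(X_p,\mathcal A)}\big]\le1/\Pr[X_{2p}\in\mathcal A]$.*

*Proof.* We induct on $n$, the case $n=0$ being trivial. Let
$$\mathcal A_0=\{Y\subseteq[n-1]:Y\in\mathcal A\},\qquad\mathcal A_1=\{Y\subseteq[n-1]:Y\cup\{n\}\in\mathcal A\}.$$
Let $a_0\ge a_1$ be their probabilities at rate $2p$, and let $y=1-a_1/a_0\in[0,1]$. Then $\Pr[X_{2p}\in\mathcal A]=a_0(1-2py)$.

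Write $X'=X\setminus\{n\}$. If $n\notin X$, then $d(X,\mathcal A)=d(X',\mathcal A_0)$. If $n\in X$, then $d(X,\mathcal A)\le\min(1+d(X',\mathcal A_0),\,d(X',\mathcal A_1))$, where the distance to an empty family is infinite. By induction and the inequality $\min(2,\frac1{1-y})\le1+2y$,
$$\mathbb E\big[2^{d(X_p,\mathcal A)}\big]\le\frac{1-p}{a_0}+p\min\left(\frac2{a_0},\frac1{a_1}\right)\le\frac{1+2py}{a_0}\le\frac1{a_0(1-2py)}.\qquad∎$$

Next, a fresh sample repairs nearly all the damage done by a few deletions.

**Lemma 3.** *Fix $X'\subseteq X\subseteq[n]$ with $|X\setminus X'|=\ell$, and let $Z$ be distributed as $X_p$. Then*
$$\mathbb E\exp\left(\frac p2\,\big|\operatorname{cl}(X)\setminus\operatorname{cl}(X'\cup Z)\big|\right)\le2^\ell.$$

*Proof.* Scan $\operatorname{cl}(X)$ in a fixed order. Call an element *new* if it is not spanned by $X'$ together with the previously scanned members of $Z$. Given the past, a new element lies in $Z$ with probability $p$, in which case the rank increases. After $\ell$ such increases there are no more new elements.

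Every element of $\operatorname{cl}(X)\setminus\operatorname{cl}(X'\cup Z)$ is new and outside $Z$. Their number is therefore stochastically dominated by a sum of $\ell$ independent copies of $F$, the number of failures before a success of probability $p$. Finally,
$$\mathbb E\,e^{pF/2}=\frac p{1-(1-p)e^{p/2}}\le2,$$
because $(1-p)e^{p/2}\le\frac{1-p}{1-p/2}\le1-\frac p2$. ∎

Combining these gives our concentration inequality. Its bound involves neither $r$ nor $n$.

**Lemma 4.** *Let $p\le\frac13$, and let $\mathcal E$ be a down-closed family with $\Pr[\operatorname{cl}(X_{3p})\in\mathcal E]\ge\gamma$. With probability at least $0.99$ over $X_p$, some $G\in\mathcal E$ satisfies*
$$|\operatorname{cl}(X_p)\setminus G|\le\frac4p\log\frac{20}\gamma.$$

*Proof.* Let $Z$ be an independent copy of $X_p$, and consider the down-closed family
$$\mathcal A=\left\{Y:\Pr_Z[\operatorname{cl}(Y\cup Z)\in\mathcal E]\ge\gamma/2\right\}.$$
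Since $\Pr[\operatorname{cl}(X_{2p}\cup Z)\in\mathcal E]\ge\gamma$, we have $\Pr[X_{2p}\in\mathcal A]\ge\gamma/2$. By Lemma 2 and Markov's inequality, with probability at least $0.99$ we can delete $\ell$ elements of $X_p$ to obtain some $X'\in\mathcal A$, where $2^\ell\le200/\gamma$.

The set $G=\operatorname{cl}(X'\cup Z)$ lies in $\mathcal E$ with probability at least $\gamma/2$. By Lemma 3, some outcome with $G\in\mathcal E$ has
$$\exp\left(\frac p2|\operatorname{cl}(X_p)\setminus G|\right)\le2^\ell\cdot\frac2\gamma\le\frac{400}{\gamma^2}.\qquad∎$$

### 4.2 Partitioning the columns

Let $C$ and $p$ be as in Proposition 3. Since $r\ge e^{C_0}$, we may assume $r$ is large. For the rest of the section set
$$p_0=\frac p{10},\quad\epsilon=e^{-C/40},\quad\gamma=r^{-2},\quad\lambda=\frac4{p_0}\log\frac{20}\gamma,\quad w=\frac{\lambda r}n,\quad\theta=\frac1{200w}.$$
Then $1\le w=O(\log r/C)$, $\epsilon\le0.01$ and $\theta/2\ge\gamma$. Lemma 1 gives a set $R$ of at least $n/4$ indices such that
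$$\Pr[j\notin\operatorname{cl}(X_{p_0})]\le\epsilon\quad\text{for all }j\in R.\tag{4.1}$$

**Definition 1** (Light functionals). The *support* of $u\in\mathbb R^r$ is $\{j:\langle u,v_j\rangle\ne0\}$. We say $u$ is *$\lambda$-light on* $G\subseteq[n]$ if its support has at most $\lambda$ elements in $G$. We write $L_\lambda(G)$ for the span of all such $u$.

Shrinking $G$ can only enlarge $L_\lambda(G)$. Also, if $|G'\setminus G|\le\lambda$, then $L_\lambda(G)\subseteq L_{2\lambda}(G')$.

**Lemma 5.** *There are a subspace $U^\star\subseteq\mathbb R^r$, a positive integer $b=O(w(1+\epsilon w\log r))$, and disjoint subsets of $R$, called cells, with the following properties.*

1. *The random subspace $L=L_\lambda(\operatorname{cl}(X_{3p_0}))$ satisfies $\mathbb E[\dim L-\dim(L\cap U^\star)]\le\theta r$.*
2. *Each cell has at least $n\exp(-O(b\log r))$ elements, and together the cells have at least $n/20$.*
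3. *For each cell $Q$, the functionals $\{\langle\cdot,v_j\rangle\}_{j\in Q}$, restricted to $U^\star$, span a space of dimension at most $b$.*

*Proof.* **Choosing the subspace.** Let $U^\star$ minimize
$$\mathbb E[\dim L-\dim(L\cap U)]+\theta\dim U$$
over subspaces $U$. Comparison with $U=\mathbb R^r$ gives Item 1.

Now fix $U\subseteq U^\star$ of codimension $\rho\ge1$ in $U^\star$. For a subspace $L'$ define
$$\Delta(L')=\dim\big(U+(L'\cap U^\star)\big)-\dim U=\dim(L'\cap U^\star)-\dim(L'\cap U).$$
This is monotone in $L'$ and at most $\rho$. Comparing $U^\star$ with $U$ gives $\mathbb E\,\Delta(L)\ge\theta\rho$. Hence $\Delta(L)\ge\theta\rho/2$ with probability at least $\theta/2\ge\gamma$. Applying Lemma 4 at rate $p_0$ to the down-closed family $\{G:\Delta(L_\lambda(G))\ge\theta\rho/2\}$ yields
$$\Pr\big[\Delta\big(L_{2\lambda}(\operatorname{cl}(X_{p_0}))\big)\ge\theta\rho/2\big]\ge0.99.\tag{4.2}$$

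**Covering it by light functionals.** Let $s=\lfloor0.01/\epsilon\rfloor$ and
$$J=\left\lceil\frac{8\log r}{\theta s}\right\rceil=O(1+\epsilon w\log r).$$
Draw independent copies $G_{a,l}$ of $\operatorname{cl}(X_{p_0})$ for $a\in[J]$ and $l\in[s]$. Put $G_a=\bigcap_lG_{a,l}$ and $A(j)=\{a:j\in G_a\}$. We claim that each fixed $j\in R$ satisfies
$$U^\star\subseteq\sum_{a\in A(j)}L_{2\lambda}(G_a)\tag{4.3}$$
with probability at least $0.94$.

To see this, start from $U=\{0\}$ and process the batches $a=1,\dots,J$ in order. In step $l$ of batch $a$, replace $U$ by $U+(L_{2\lambda}(G_{a,l})\cap U^\star)$. If $j\notin G_a$, undo the whole batch when it ends. The final $U$ lies in the right side of (4.3).

Call a step *productive* if the new codimension of $U$ in $U^\star$ is at most $1-\theta/2$ times the old one. By (4.2), this has probability at least $0.99$ given the past. Call a batch *good* if it is not undone and at least half of its steps are productive. By (4.1) and Markov's inequality, a batch fails to be good with probability at most $s\epsilon+0.02\le0.03$. So with probability at least $0.94$, at least half of the batches are good. The final codimension is then at most $r(1-\theta/2)^{Js/4}<1$, which proves the claim.

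Fix an outcome of the $G_{a,l}$ for which (4.3) holds for at least $n/5$ indices in $R$.

**Forming the cells.** For each $a$, choose a basis $B_a$ of $L_{2\lambda}(G_a)$ whose members are $2\lambda$-light on $G_a$. Define
$$P(j)=\{(a,u):a\in A(j),\ u\in B_a,\ \langle u,v_j\rangle\ne0\}.$$
Then $\sum_j|P(j)|\le2\lambda rJ=2Jwn$. With $b=\lceil20Jw\rceil$, at most $n/10$ indices have $|P(j)|>b$. Thus at least $n/10$ indices of $R$ satisfy both (4.3) and $|P(j)|\le b$.

Group these indices by the pair $(A(j),P(j))$. There are at most $N=2^J(Jr+1)^b=\exp(O(b\log r))$ groups. The cells are the groups of size at least $n/(20N)$, which gives Item 2.

Within a cell, the set $\bigcup_{a\in A(j)}B_a$ is the same for all $j$, and its span contains $U^\star$. All the functionals $\langle\cdot,v_j\rangle$ vanish on it outside a common subset of size at most $b$. This gives Item 3. ∎

### 4.3 Proof of Proposition 3

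Choose a cell with probability proportional to its size. Draw $j_0,j_1,\dots,j_{10b}$ independently and uniformly from it, and let $H=\{j_1,\dots,j_{10b}\}$. The tuple is exchangeable, and $j_0$ is uniform on the union of the cells. Call the tuple *bad* if
$$\Pr_{X_{9p_0}}\big[j_0\notin\operatorname{cl}(X_{9p_0}\cup H)\big]\ge\gamma.$$
We will show that most tuples are not bad.

Independently draw $G=\operatorname{cl}(X_{3p_0})$. Say that $G$ *separates* the tuple if the support of some $u\in L_\lambda(G)$ contains $j_0$ and avoids $H$.

**Bad tuples are usually separated.** Fix a bad tuple. Apply Lemma 4 at rate $3p_0$ to the down-closed family $\{G':j_0\notin\operatorname{cl}(G'\cup H)\}$. With probability at least $0.99$, some $G'$ in this family has $|G\setminus G'|\le\lambda$. There is then a $u$ whose support contains $j_0$ and avoids $G'\cup H$. This $u$ is $\lambda$-light on $G$, so $G$ separates the tuple.

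**Random tuples are rarely separated.** Given $G$, choose a smallest set $B$ of functionals that are $\lambda$-light on $G$ and satisfy $L_\lambda(G)\subseteq U^\star+\operatorname{span}B$. By Item 1 of Lemma 5, $\mathbb E|B|\le\theta r$. Let $G^-$ be $G$ with the supports of all members of $B$ removed. By (4.1) and Item 2,
$$\Pr[j_0\notin G^-]\le\epsilon+\frac{\theta r\lambda}{n/20}=\epsilon+20\theta w\le0.11.$$

Let $\bar v_j$ be the restriction of $\langle\cdot,v_j\rangle$ to $U^\star$. Call position $i$ *exposed* if $j_i\in G^-$ and
$$\bar v_{j_i}\notin\operatorname{span}\{\bar v_{j_{i'}}:i'\ne i,\ j_{i'}\in G^-\}.$$
The functionals at exposed positions are linearly independent, so by Item 3 at most $b$ positions are exposed. By exchangeability, position $0$ is exposed with probability at most $0.1$.

For every $u\in L_\lambda(G)$ there is a $u'\in U^\star$ with $\langle u,v_j\rangle=\langle u',v_j\rangle$ for all $j\in G^-$. Hence, if $G$ separates the tuple and $j_0\in G^-$, then position $0$ is exposed. Separation therefore has probability at most $0.21$. It follows that the tuple is bad with probability at most $0.21/0.99<\frac12$.

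**Extracting the set.** By averaging, there are a cell $Q$ and a set $H\subseteq Q$ with $|H|\le10b$ such that
$$T=\left\{j\in Q:\Pr[j\notin\operatorname{cl}(X_{9p_0}\cup H)]<\gamma\right\}$$
has size at least $|Q|/2\ge n\exp(-O(b\log r))$.

At most $r$ elements of $T$ span all of $T$. A union bound over them shows that $T\subseteq\operatorname{cl}(X_{9p_0}\cup H)$ with probability at least $1-1/r$. By (4.1) and Harris's inequality, an independent $X_{p_0}$ spans $H$ with probability at least $(1-\epsilon)^{10b}$. Therefore
$$\Pr[T\subseteq\operatorname{cl}(X_p)]\ge(1-1/r)(1-\epsilon)^{10b}.$$
Since $b=O\big(\frac{\log r}C(1+e^{-C/40}\log^2r)\big)$, both $|T|/n$ and this probability are at least $\delta$ when $K$ is large enough.

If $C\ge120\log\log r$, then $\epsilon\le\log^{-3}r$ and $b=O(\log r)$. The probability is then at least $0.999$. ∎

## 5 Completing tall matrices

We now deduce the formal version of Theorem 2. It does not assume that the row span is known, and it allows the matrix to be chosen after $\Omega$.

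**Theorem 4.** *There is a universal constant $K$ with the following property. Let $K\le C\le\log r$ and $p=Cr/n\le1$, and set*
$$\delta=\exp\left(-K\,\frac{\log^2r}{C}\left(1+e^{-C/80}\log^2r\right)\right).$$
*Let $\sigma=0.99$ if $C\ge K\log\log r$, and let $\sigma=\delta$ otherwise. Suppose $m\ge K\sigma^{-1}nr^2\log n$. With probability at least $1-e^{-n}$ over $\Omega$, any two rank-$r$ matrices that agree on $\Omega$ agree on a submatrix with at least $\sigma m$ rows and $\delta n$ columns.*

*Proof.* The difference of two such matrices can be written as $\mathbf U\mathbf V^\top$, where $\mathbf V\in\mathbb R^{n\times2r}$ has full column rank. Let $u_i$ and $v_j$ be the rows of $\mathbf U$ and $\mathbf V$. The map $\operatorname{cl}$ defined by the $v_j$ depends only on which $2r\times2r$ minors of $\mathbf V$ vanish. By Fact 2, the number of possible maps is at most
$$\left(2r\binom n{2r}+1\right)^{2nr}\le n^{6nr^2}.$$

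Fix one such map, and apply Proposition 3 with $2r$ and $C/2$ in place of $r$ and $C$. For large $K$ this gives a set $T$ with $|T|\ge\delta n$ and $\Pr[T\subseteq\operatorname{cl}(X_p)]\ge1.005\,\sigma$.

The sets $\Omega_i=\{j:(i,j)\in\Omega\}$ are independent copies of $X_p$. By a Chernoff bound, at least $\sigma m$ rows satisfy $T\subseteq\operatorname{cl}(\Omega_i)$, except with probability $\exp(-c\sigma m)$ for a universal $c>0$. By the assumption on $m$, this holds for all the maps simultaneously with probability at least $1-e^{-n}$.

In each such row, $\langle u_i,v_j\rangle=0$ for all $j\in\Omega_i$, and hence for all $j\in T$. So the difference vanishes on these rows and the columns $T$. ∎

Combining Theorem 4 with Corollary 1 gives the tight tradeoff.

**Corollary 2.** *There is a universal constant $K$ with the following property. Suppose that*
$$K\log\log r\le C\le\tfrac1{64}\log r,\qquad n\ge\exp\left(K\log^2r/C\right),\qquad m\ge Knr^2\log n.$$
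*Let $\delta^\star$ be the largest $\delta$ such that some estimator with observation probability $Cr/n$ is, for every rank-$r$ input, correct on a submatrix with at least $\delta m$ rows and $\delta n$ columns with probability at least $\frac12$. Then*
$$\delta^\star=\exp\left(-\Theta\left(\frac{\log^2r}{C}\right)\right).$$
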